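# The Approximability of Multi-Campaign Co-Activity Maximization in Undirected Networks at Typical Virality

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Co-activity maximization seeds two campaigns so that their followers interact as much as possible. Its known approximation ratio is linear in the seed budget $k$. We consider any fixed number $c$ of campaigns that spread independently under the independent cascade model on an undirected network, with arbitrary monotone rewards on users and edges. Suppose that budgets are equal and that rewarded edges transmit with probability bounded below. Let $w$ be the largest number of campaigns whose transmission rates are pairwise incomparable. We prove that a greedy algorithm has ratio $k^{w-1}\,\mathrm{poly}(\eta^{-1}\log n)$ at every virality (a common multiplier of the rates) outside a set of logarithmic measure $\eta$. The ratio is therefore polylogarithmic when the campaigns differ only in strength. Under the Strongish Planted Clique Hypothesis, the exponent $w-1$ is optimal, and at the worst virality it rises to $c-1$ even if $w=1$.

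***Index Terms*—** Approximation algorithm, co-activity, independent cascade, percolation, social network.

## I. Introduction

One proposed remedy for online polarization is to bring the followers of different campaigns into contact. Mao, Wu, and Du [1] formalized this goal as co-activity maximization (CoAM), in which an edge earns a reward when one end hears the red campaign and the other hears the blue one. For budgets $k_r\le k_b$, they obtained the approximation ratio $(1+4\lceil k_b/k_r\rceil)k_r$. They asked for a guarantee that does not deteriorate so quickly with the budget. They also proposed seed costs and multiple campaigns as further directions.

The difficulty is that seeds complement each other. With $c$ campaigns and $k$ seeds each, the reward may be spread over $k^c$ combinations of seeds, while a greedy algorithm can only be sure of collecting $k$ of them. This suggests a ratio of $k^{c-1}$.

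We show that in undirected networks, the number of campaigns is usually the wrong parameter. Call two campaigns *comparable* if one transmits at least as well as the other on every edge. Let the *width* $w$ be the largest number of pairwise incomparable campaigns. For example, campaigns with proportional rates have width one. The *virality* is a common multiplier of all rates. Our contributions, for fixed $c$ and equal budgets, are as follows.

1) **Algorithm.** Suppose that rewarded edges transmit with probability bounded below. Outside a set of viralities of logarithmic measure $\eta$, greedy seeding has ratio $O(k^{w-1}(\eta^{-2}\log^3 n)^{c-w})$ (Theorem 4). The undirected graph and the monotone rewards are arbitrary. For CoAM with comparable campaigns, the linear ratio becomes $O(\eta^{-2}\log^3 n)$.

2) **Structure.** The proof rests on a percolation inequality (Theorem 3). After a slight increase in virality, the joint effect of a chain of comparable campaigns is bounded by nearly linearly many combinations of seeds.

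3) **Optimality.** Under the Strongish Planted Clique Hypothesis, the exponent $w-1$ cannot be lowered for any pattern of comparabilities (Theorem 1).

4) **Limits.** Under the same hypothesis, the exponent is at least $c-1$, even for $w=1$, if the virality is adversarial, the network is directed, or some users cannot be seeded (Theorem 2). The last case rules out an extension to general seed costs.

Section II reviews earlier work and Section III defines the problem. Section IV presents the hardness results and the inequality. Section V gives the algorithm, and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

The closest works are [1] and its node-level predecessor, co-exposure maximization, due to Tu, Aslay, and Gionis [2]. Both select pairs of seeds greedily and obtain ratios linear in the budget. Our algorithm selects tuples in the same way. As in [1], and unlike [2], different campaigns may share a seed.

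Garimella et al. [3] introduced exposure balancing. Becker et al. [4] extended it to many campaigns and derived hardness from dense subhypergraph problems. Wang et al. [5] connected single-campaign activity maximization to Densest $k$-Subgraph. For ordinary influence maximization [6], undirectedness is known to improve the constant in the greedy guarantee under the independent cascade model [7]; see also [8].

Our three percolation lemmas adapt known ideas. Lemma 3 uses the edge-splitting argument of van den Berg and Kesten [9]. Lemma 4 counts edges between distinct clusters, as in [10], the two-ghost inequality [11], and the sampling lemma of [12]. Lemma 5 is a weighted version of Vanneuville's stochastic comparison [13]. The new step is the recursion over campaigns that combines them.

The passage from a slightly increased parameter to most parameter values follows Young's loose competitiveness [14]. Our hard hypergraphs come from the argument of Manurangsi, Rubinstein, and Schramm [15], which we repeat with a larger budget; see also [16].

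## III. Problem Definition

### A. Preliminaries

The number $c\ge2$ of campaigns is fixed, and constants in $O(\cdot)$ may depend on it. An instance consists of the following.

1) An undirected graph $G=(V,E)$ with $n\ge 2$ nodes.
2) A rate $J^i_e\ge0$ for each campaign $i\in[c]$ and edge $e$.
3) Budgets $k_1,\dots,k_c\in[n]$. We write $k=\min_i k_i$ and $K=\max_i k_i$.
4) For each edge $e=(u,v)$, with its ends in a fixed order, a reward $\phi_e(A,B)\ge0$ for $A,B\subseteq[c]$. It is nondecreasing in both sets, and $\phi_e(\emptyset,\emptyset)=0$.

Loops are allowed. They represent rewards on single users and play no part in propagation.

*Definition 1 (Width):* Write $J^i\ge J^j$ if $J^i_e\ge J^j_e$ for every edge. The width $w$ is the largest number of campaigns no two of which are related in this way.

By Dilworth's theorem [17], the campaigns can be partitioned into $w$ chains.

### B. Propagation Model

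We use the multicolor independent cascade model of [1] with symmetric probabilities. At virality $t>0$, campaign $i$ crosses $e$ in either direction with probability $1-e^{-tJ^i_e}$. The campaigns spread independently.

Let $p=p(t)$ be the least of these probabilities over all campaigns and all non-loop edges with a nonzero reward. If all rewards are on single users, set $p=1$.

### C. Possible-World Semantics

Draw independent exponential variables $\zeta^i_e$ of mean one. Edge $e$ is *open* for campaign $i$ at virality $t$ if $\zeta^i_e\le tJ^i_e$. This couples all viralities. A *cluster* is a connected component of the open graph, and a campaign reaches exactly the clusters that contain its seeds [6].

For a rate vector $J$, *$J$-percolation* opens each edge independently with probability $1-e^{-J_e}$. Let $\rho_v(J,S)$ be the probability that it joins $v$ to the set $S$.

*Problem 1 (Multi-Campaign CoAM):* Choose $\mathbf S=(S_1,\dots,S_c)$ with $|S_i|\le k_i$ to maximize
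$$f_t(\mathbf S)=\sum_{e=(u,v)}\mathbb E\,\phi_e(\Gamma_u,\Gamma_v),$$
where $\Gamma_v$ is the set of campaigns that reach $v$.

CoAM is the case $c=2$ in which $\phi_e$ equals the activity strength of $e$ when one end is red and the other is blue, and is zero otherwise. An algorithm has *ratio* $\alpha$ if, with probability at least $2/3$, it attains $1/\alpha$ of the optimum.

## IV. Theoretical Analysis

### A. Hardness

The Strongish Planted Clique Hypothesis (SPCH) [15] asserts the following for some $\delta\in(0,1/2)$. No algorithm running in time $\nu^{o(\log\nu)}$ distinguishes $G(\nu,1/2)$ from the same graph with a planted clique of size $\lceil\nu^\delta\rceil$, with success probability $2/3$ in each case.

Our reductions start from an $r$-partite $r$-uniform hypergraph with parts $V_1,\dots,V_r$. Let $N$ be its total number of vertices and hyperedges, and let $k\le N$. The task is to choose sets $X_i\subseteq V_i$ of size at most $k$ that maximize the number $e(X)$ of hyperedges they contain.

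*Lemma 1:* Assume SPCH, and fix $r\ge2$ and $\gamma>0$. No randomized polynomial-time algorithm for this task has ratio $k^{r-1-\gamma}(\log N)^{O(1)}$.

*Theorem 1:* Assume SPCH. Fix $\gamma>0$ and a partial order on $[c]$ of width $w\ge2$. Consider undirected instances with equal budgets whose rates respect this order. No randomized polynomial-time algorithm has ratio $k^{w-1-\gamma}(\log n)^{O(1)}$ on them, even if it may choose the virality $t\ge1$.

*Theorem 2:* Assume SPCH, and fix $\gamma>0$ and $T\ge1$. Consider equal budgets and $J^1\ge\dots\ge J^c$. No randomized polynomial-time algorithm has ratio $k^{c-1-\gamma}(\log n)^{O(1)}$ in any of these settings:

a) undirected networks at the prescribed virality $t=1$;

b) directed networks, at any $t\in[1,T]$;

c) undirected networks in which some nodes cannot be seeded, at any $t\in[1,T]$.

Both theorems hold with rewards on single users. For $c=2$, they also hold for CoAM itself with $p\ge1/2$.

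Some dependence on $p$ is also unavoidable. With all rates zero, CoAM contains the task of Lemma 1 for $r=2$, up to a factor of two.

### B. Approximation

We first move the rewards to the nodes. For nonempty $I\subseteq[c]$, put
$$a^I_v=\sum_{e=(u,v)}\ \sum_{A\cup B=I}\phi_e(A,B),\qquad F_t(\mathbf S)=\sum_I\sum_v a^I_v\prod_{i\in I}\rho_v(tJ^i,S_i).$$

*Lemma 2:* If $p>0$, then $p^cf_t\le F_t\le4^cp^{-c}f_t$.

To bound such a product, we expose the clusters of the strongest campaign. Within one cluster, a weaker campaign can be seeded at the nodes where it would have entered.

*Definition 2 (Entrance Set):* Let $C,S\subseteq V$, and sample a fresh $J$-percolation. The entrance set $X(J,C,S)$ consists of the nodes $z\in C$ joined to $S$ by an open path whose only node in $C$ is $z$. In particular, it contains $S\cap C$.

*Lemma 3:* If $J'\le J$ and $v\in C$, then $\rho_v(J',S)\le\mathbb E\,\rho_v\big(J',X(J,C,S)\big)$.

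Entrance sets are small in total. Entrances occur where two seeded clusters are about to merge, and fewer than $|S|$ such merges can ever take place.

*Lemma 4:* Let $\epsilon\in(0,1)$, draw $\beta$ uniformly from $[1-\epsilon,1-\epsilon/2]$, and sample a $\beta J$-percolation. Summing over its clusters $C$ that meet $S$,
$$\mathbb E\sum_C|X(\beta J,C,S)|\le5|S|/\epsilon .$$

The next lemma lets us replace an exposed cluster by the cascade of one fixed seed. For node weights $a$, write $a(C)=\sum_{v\in C}a_v$. Let $C_z$ denote the cluster of $z$.

*Lemma 5:* Let $a\ge0$, $\chi>0$, and $\epsilon\in(0,1)$. Suppose that $\mathbb E\,a(C_z)\le\chi$ for every $z$ under $J$-percolation. Then under $\beta J$-percolation with $\beta\le1-\epsilon/2$, every $z$ satisfies
$$\mathbb E\exp\!\big(\epsilon\,a(C_z)/(2\chi)\big)\le2 .$$

Now fix $\epsilon\in(0,1)$ and sets $Y_i\subseteq V$, which will be the seeds already selected. Define
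$$x^i_v(S)=\rho_v\big((1-\epsilon)J^i,S\big),\qquad \tau^i_v(z)=\rho_v\big(J^i,\{z\}\big).$$
Let $\tilde x^i_v(S)$ and $\tilde\tau^i_v(z)$ be the probabilities of the same events with one extra requirement: campaign $i$ does not join $v$ to $Y_i$ at virality $1$. Put $L=22c^2\epsilon^{-2}\ln n$.

*Theorem 3 (Chain Inequality):* Let $J^1\ge\dots\ge J^r$ with $r\le c$. For all weights $a\ge0$ and all $S\subseteq V$,
$$\sum_va_v\,\tilde x^r_v(S)\prod_{i<r}x^i_v(S)\ \le\ L^{r-1}\,|S|\,\max_{z_1,\dots,z_r\in V}\ \sum_va_v\,\tilde\tau^r_v(z_r)\prod_{i<r}\tau^i_v(z_i).$$

A union bound would give $|S|^r$ in place of $L^{r-1}|S|$. The nodes $z_i$ must be allowed to lie outside $S$, which explains Theorem 2c.

## V. Algorithms

### A. Estimator

Let $a_{\max}=\max_{I,v}a^I_v$, which we may assume is positive. Given current seeds $\mathbf Y=(Y_1,\dots,Y_c)$, sample $O(n^2k^2\log n)$ fresh possible worlds. By Hoeffding's inequality, with probability at least $1-1/(3k)$, they estimate every $\rho_v(tJ^i,Y_i\cup\{z\})$ to within $1/(4c2^cnk)$.

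Write $\mathbf Y+\mathbf z$ for the result of adding $z_i$ to each $Y_i$. Substituting the estimates gives values $\hat F_t(\mathbf Y+\mathbf z)$ with error at most $a_{\max}/(4k)$ for all $\mathbf z\in V^c$.

### B. Greedy Approximation

**Algorithm 1** Tuple-Greedy

```
Y ← (∅, …, ∅)
repeat k times:
    compute F̂_t(Y + z) for every z in V^c from fresh samples
    Y ← Y + z for a tuple z with the largest estimate
return Y
```

The algorithm runs in polynomial time, and all its estimates are accurate with probability at least $2/3$. It does not need to know $w$, $\epsilon$, or $\eta$.

*Lemma 6:* If all estimates are accurate, the output $\mathbf Y^*$ satisfies, for every feasible $\mathbf S$ and every $\epsilon\in(0,1)$,
$$F_{(1-\epsilon)t}(\mathbf S)\le\Big(1+\frac{2\cdot3^cL^{c-w}(cK)^w}{k}\Big)F_t(\mathbf Y^*).$$

The optimum of $F_t$ can double only $O(\log n)$ times as $t$ runs over $(0,\infty)$. Hence the change of virality in Lemma 6 rarely matters, and we obtain the main result.

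*Theorem 4:* For every undirected instance and every $\eta\in(0,1)$, there is a set $\mathcal B\subset(0,\infty)$ with $\int_{\mathcal B}dt/t\le\eta$ such that the following holds. At every $t\notin\mathcal B$, provided $p>0$, Algorithm 1 has ratio
$$O\!\left(p^{-2c}\Big(\frac{\log^3n}{\eta^2}\Big)^{c-w}\frac{K^w}{k}\right).$$
At $t\in\mathcal B$, it has ratio $O(p^{-2c}K^c/k)$.

The algorithm and the optimum are evaluated at the same virality and with the same budgets. If $\ln t$ is uniform on an interval of length $\sigma$, then $t\in\mathcal B$ with probability at most $\eta/\sigma$. For $K=k$ and constant $p$, the two exponents of $k$ match Theorems 1 and 2a.

## VI. Conclusion

For equal budgets and rewarded edges that transmit with constant probability, we have determined the approximation exponent on undirected networks, assuming SPCH for the lower bounds. It is $w-1$ at typical viralities and $c-1$ at the worst one. Several questions remain. First, we have not optimized the dependence on $p$, $\log n$, or $K/k$. Second, each round enumerates $n^c$ tuples, so a scalable implementation needs further ideas. Third, our analysis does not cover the linear threshold model or campaigns that block one another.

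## Appendix: Proofs

We use three standard facts about independent edges [18]. Increasing events are positively correlated, as are decreasing events (Harris). The probability that two increasing events have edge-disjoint witnesses is at most the product of their probabilities (BK). The derivative of an expectation in an edge probability is the expected effect of opening that edge (Russo).

### A. Approximation Results

*Proof of Lemma 2.* By monotonicity,
$$\phi_e(\Gamma_u,\Gamma_v)\le\sum_{A,B}\phi_e(A,B)\,\mathbb 1[A\subseteq\Gamma_u,\ B\subseteq\Gamma_v]\le4^c\phi_e(\Gamma_u,\Gamma_v).$$
Consider the increasing events $\{A\subseteq\Gamma_u,B\subseteq\Gamma_v\}$ and $\{A\cup B\subseteq\Gamma_v\}$. For a loop they are equal. For any other rewarded edge, they coincide when $e$ is open for all campaigns, which has probability at least $p^c$. By Harris's inequality, each event has at least $p^c$ times the probability of the other. By independence, the second has probability $\prod_{i\in A\cup B}\rho_v(tJ^i,S_i)$. ∎

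*Proof of Lemma 3.* Let $\omega,\omega'$ be independent $J'$-percolations. For $z\in C$, a *head* is a path from $v$ to $z$. A *tail* is a path from $z$ to $S$ that meets $C$ only at $z$. For $D\subseteq E$, let $\mathcal A_D$ be the event that some $z$ has a head and a tail such that:

- the head is open in $\omega$;
- the tail is open in $\omega'$ on $D$, and in $\omega$ outside $D$;
- the two paths share no edge outside $D$.

Cutting a simple path from $v$ to $S$ at its last node in $C$ gives $\rho_v(J',S)\le\Pr[\mathcal A_\emptyset]$. At the other extreme, $\Pr[\mathcal A_E]=\mathbb E\rho_v(J',X(J',C,S))$.

Take $e\notin D$, and condition on everything except $\omega_e$ and $\omega'_e$. If $\mathcal A_D$ holds with $\omega_e$ closed, then $\mathcal A_{D\cup\{e\}}$ holds surely. If it holds only with $\omega_e$ open, then a witness uses $e$ in exactly one of its two paths. In that case $\mathcal A_{D\cup\{e\}}$ holds whenever the corresponding copy of $e$ is open. Thus $\Pr[\mathcal A_D]\le\Pr[\mathcal A_{D\cup\{e\}}]$, and so $\Pr[\mathcal A_\emptyset]\le\Pr[\mathcal A_E]$.

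Finally, since $J'\le J$, the entrance sets can be coupled so that $X(J',C,S)\subseteq X(J,C,S)$. ∎

*Proof of Lemma 4.* Let $m_e(\beta)$ be the probability that the ends of $e$ lie in distinct clusters that both meet $S$. Such an edge is closed, and opening it lowers the number of clusters meeting $S$ by one. Opening any other edge leaves this number unchanged. By Russo's formula, its expectation has derivative $-\sum_eJ_em_e(\beta)$ in $\beta$. Therefore
$$\int_0^1\sum_eJ_em_e(\beta)\,d\beta\le|S|. \tag{1}$$

For fixed $C$ and $z\in C$, a union bound over the first edge of the path gives
$$\Pr[z\in X(\beta J,C,S)]\le\mathbb 1[z\in S]+\sum_{z'\notin C}J_{zz'}\Pr[z'\text{ is joined to }S\text{ in }G-C].$$
Given that $C$ is a cluster, the edges of $G-C$ keep their original law. So the last probability equals the conditional probability that the cluster of $z'$ meets $S$.

Summing over $z$ and over the clusters that meet $S$, the expected total at a given $\beta$ is at most $|S|+2\sum_eJ_em_e(\beta)$. The density of $\beta$ is $2/\epsilon$, so (1) bounds the average by $|S|(1+4/\epsilon)$. ∎

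*Proof of Lemma 5.* Put $h=\epsilon/(2\chi)$. Take a $J$-percolation, and independently mark each node $v$ with probability $1-e^{-ha_v}$. Any given node is joined to a mark with probability at most $h\chi=\epsilon/2$.

Let $\mathcal U$ be the event that $C_z$ has no mark. Since $\Pr[\mathcal U\mid C_z]=e^{-ha(C_z)}$,
$$\mathbb E[e^{ha(C_z)}\mid\mathcal U]=1/\Pr[\mathcal U]\le2 .$$
It suffices to couple this conditioned cluster so that it contains the cluster of $z$ in a $\beta J$-percolation.

Explore $C_z$ from $Z=\{z\}$. At each step, examine a new edge $e$ from $Z$ to a node $z'\notin Z$, and add $z'$ if $e$ is open. Consider the unexamined edges other than $e$. Let $\mathcal U_1$ be the event that they join no node of $Z$ to a mark, and let $\mathcal U_2$ be the same event for $z'$. Paths of length zero count. Both events are decreasing and independent of the history.

Given the history, $\mathcal U$ equals $\mathcal U_1$ if $e$ is closed, and $\mathcal U_1\cap\mathcal U_2$ if $e$ is open. By Harris's inequality and convexity, the odds that $e$ is open, given the history and $\mathcal U$, are
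$$(e^{J_e}-1)\Pr[\mathcal U_2\mid\mathcal U_1]\ge(1-\epsilon/2)(e^{J_e}-1)\ge e^{\beta J_e}-1 .$$
The right side is the odds under $\beta J$-percolation.

Drive both processes by the same uniform variable on each edge. Every edge leaving the final $Z$ was declared closed, so it is also closed in the $\beta J$-percolation. Hence $Z$ contains the cluster of $z$ there. ∎

*Proof of Theorem 3.* We use induction on $r$, for all $a$ and $S$ at once. The case $r=1$ is the union bound $\tilde x^1_v(S)\le\sum_{z\in S}\tilde\tau^1_v(z)$. Let $r\ge2$ and $S\ne\emptyset$, and write
$$g_v(X)=\tilde x^r_v(X)\prod_{1<i<r}x^i_v(X).$$

*Step 1: Move the seeds into the clusters.* Lemma 3 also applies to $\tilde x^r_v$. To see this, condition on the set $W$ that campaign $r$ reaches from $Y_r$ at virality $1$. Then, for every $X$,
$$\tilde x^r_v(X)=\mathbb E_W\big[\mathbb 1[v\notin W]\,\rho_v(J_W,X)\big],$$
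where $J_W$ is $(1-\epsilon)J^r$ with the rates of edges touching $W$ set to zero. We apply Lemma 3 for each $W$ and average. The law of the entrance set does not depend on $W$.

Draw $\beta$ as in Lemma 4, and sample a $\beta J^1$-percolation $\omega$. For each cluster $C$ meeting $S$, let $X_C$ be the union of $r-1$ independent copies of $X(\beta J^1,C,S)$.

We have $(1-\epsilon)J^i\le\beta J^1$ for all $i$. Apply Lemma 3 to each factor of $g_v$, with a separate copy for each. By independence and monotonicity,
$$g_v(S)\le\mathbb E[g_v(X_C)\mid\beta,\omega]\qquad\text{for }v\in C.$$
Moreover, $v$ lies in one of these clusters with probability at least $x^1_v(S)$. Therefore
$$\sum_va_vx^1_v(S)g_v(S)\le\mathbb E\sum_C\sum_{v\in C}a_vg_v(X_C). \tag{2}$$

*Step 2: Recurse.* For $\mathbf z=(z_2,\dots,z_r)$, define weights
$$a^{\mathbf z}_v=a_v\,\tilde\tau^r_v(z_r)\prod_{1<i<r}\tau^i_v(z_i).$$
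Let $\Xi$ be the maximum of $a^{\mathbf z}(C)$ over all $\mathbf z$ and all clusters $C$ of $\omega$. Let $Q=\sum_C|X_C|$.

Apply the induction hypothesis to campaigns $2,\dots,r$, with weights $a\mathbb 1_C$ and seed set $X_C$. It bounds (2) by $L^{r-2}\,\mathbb E[Q\,\Xi]$. The sets $X_C$ are disjoint, so $Q\le n$. Lemma 4 gives $\mathbb EQ\le5c|S|/\epsilon$.

*Step 3: Replace each cluster by one seed.* Let $\chi$ be the maximum on the right side of the theorem. If $\chi=0$, then every $a^{\mathbf z}$ vanishes and $\Xi=0$.

Otherwise, each $a^{\mathbf z}$ satisfies the hypothesis of Lemma 5 with $J=J^1$. Put $h=\epsilon/(2\chi)$. Summing over the $n^{r-1}$ tuples and the $n$ starting nodes gives $\mathbb Ee^{h\Xi}\le2n^r$. With $\lambda=h^{-1}\ln(2n^{r+1})$,
$$\mathbb E[Q\,\Xi]\le\lambda\,\mathbb EQ+n\,\mathbb E(\Xi-\lambda)^+\le\lambda\,\mathbb EQ+\frac nh\,e^{-h\lambda}\,\mathbb Ee^{h\Xi}\le\lambda\,\mathbb EQ+\frac1h .$$
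Since $\ln(2n^{r+1})\le2c\ln n$, this is at most $2\chi\epsilon^{-2}|S|(10c^2\ln n+1)\le L|S|\chi$. ∎

*Proof of Lemma 6.* Rescale the rates so that $t=1$. Some tuple $(v,\dots,v)$ has value at least $a_{\max}$, so $F_1(\mathbf Y^*)\ge a_{\max}/2$.

In some round, the true gain is at most $F_1(\mathbf Y^*)/k$. Let $\mathbf Y$ be the seeds at the start of that round. Allowing for estimation error, every tuple then has gain at most
$$R=2F_1(\mathbf Y^*)/k .$$

Put $y^i_v=\rho_v(J^i,Y_i)$ and $S=\bigcup_iS_i$, so that $|S|\le cK$. From $x^i_v(S)\le y^i_v+\tilde x^i_v(S)$ we obtain
$$F_{1-\epsilon}(\mathbf S)\le F_1(\mathbf Y)+\sum_I\ \sum_{\emptyset\ne A\subseteq I}\ \sum_va^I_v\prod_{i\in I\setminus A}y^i_v\prod_{i\in A}\tilde x^i_v(S). \tag{3}$$

Fix $I$ and $A$, and restrict a partition of $[c]$ into $w$ chains to $A$. In each nonempty chain, use $\tilde x^i\le x^i$ for all campaigns except the weakest. Apply Theorem 3 to the chains one after another, each time absorbing all other factors into the weights. The innermost sum in (3) is then at most $L^{c-w}(cK)^w$ times
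$$\sum_va^I_v\,\tilde\tau^j_v(z_j)\prod_{i\in I\setminus\{j\}}\big(y^i_v+\tilde\tau^i_v(z_i)\big) \tag{4}$$
for some tuple $\mathbf z$ and some $j\in A$. Here we used that each of $y^i_v$, $\tau^i_v(z_i)$, and $\tilde\tau^i_v(z_i)$ is at most $y^i_v+\tilde\tau^i_v(z_i)$.

Since $y^i_v+\tilde\tau^i_v(z_i)=\rho_v(J^i,Y_i\cup\{z_i\})$, expression (4) is at most the gain of $\mathbf z$, and hence at most $R$. There are at most $3^c$ pairs $(I,A)$, and $F_1(\mathbf Y)\le F_1(\mathbf Y^*)$. ∎

*Proof of Theorem 4.* Let $\Phi(t)=\max_{\mathbf S}F_t(\mathbf S)$. This function is nondecreasing and lies between $a_{\max}$ and $2^cn\,a_{\max}$. Set
$$\epsilon=\frac{\eta}{2(c+\log_2n)},\qquad \mathcal B=\{t:\Phi(t)>2\Phi((1-\epsilon)t)\}.$$
Let $\psi(s)=\log_2\Phi(e^s)$ and $\Delta=-\ln(1-\epsilon)\le2\epsilon$. The total increase of $\psi$ is at most $c+\log_2n$, so
$$\int_{\mathcal B}\frac{dt}t\le\int_{\mathbb R}\big(\psi(s)-\psi(s-\Delta)\big)\,ds\le\Delta(c+\log_2n)\le\eta .$$

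For $t\notin\mathcal B$, Lemma 6 gives $\Phi(t)=O(L^{c-w}K^w/k)\,F_t(\mathbf Y^*)$, where $L=O(\eta^{-2}\log^3n)$. By Lemma 2, passing from $F_t$ to $f_t$ costs a factor $4^cp^{-2c}$.

For an arbitrary $t$, repeat the proof of Lemma 6 with $\epsilon=0$ and $c$ chains of one campaign each. This uses only the case $r=1$ of Theorem 3, which also holds for $\epsilon=0$. ∎

### B. Hardness Results

*Proof of Lemma 1.* Let $G_0$ be the input graph on $\nu$ vertices. Put $\ell=\lceil\sqrt{\log_2\nu}\,\rceil$, $k=2^\ell$, and $d=\ell^2$.

Sample $N_1=\lceil10k\nu^{(1-\delta)\ell}\rceil$ independent uniform $\ell$-tuples of vertices. Form a graph $G_1$ on the samples, joining two when their union is a clique of $G_0$. The hypergraph has $r$ copies of $V(G_1)$ as its parts and the ordered $r$-cliques of $G_1$ as its hyperedges. Thus $N=\nu^{O(\ell)}$ and $\log N=O(\ell^3)$.

In the planted case, with probability $1-o(1)$, at least $k$ tuples lie in the clique. Then $\max_Xe(X)\ge k^r/2$.

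In the other case, we first claim that, with probability $1-o(1)$, any $j\le rk$ tuples cover at least $\delta j\ell/2$ vertices. Indeed, the failure probability is at most
$$\sum_{j\ge1}N_1^j\,\nu^{\delta j\ell/2}\Big(\frac{rk\ell}\nu\Big)^{j\ell}\le\sum_{j\ge1}\big(11k(rk\ell\nu^{-\delta/2})^\ell\big)^j=o(1).$$

Fix tuples with this property. Suppose that some $j\le rk$ of them induce minimum degree at least $d$, and choose $d$ neighbors for each. There are at most $N_1^j(rk)^{jd}$ possibilities. Each possibility forces at least $\delta j\ell/2$ vertices of $G_0$ to have at least $\delta d\ell/2-1$ specified neighbors each. For large $\nu$, it therefore forces at least $\delta^2jd\ell^2/16$ edges. The probability that any possibility occurs is at most
$$\sum_{j\ge1}\big(N_1(rk)^d\,2^{-\delta^2\ell^4/16}\big)^j=o(1),$$
because $N_1(rk)^d=2^{O(\ell^3)}$.

So every subgraph on at most $rk$ vertices has a vertex of degree less than $d$. Deleting such vertices one at a time shows that $e(X)\le r!\,rk\,d^{r-1}$ for every feasible $X$.

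The gap between the two cases is $k^{r-1}/\ell^{O(1)}$, which exceeds $k^{r-1-\gamma}(\log N)^{O(1)}$. An algorithm with that ratio, repeated a constant number of times, would distinguish them in time $\nu^{O(\ell)}=\nu^{o(\log\nu)}$. ∎

In the reductions below, each vertex of the hypergraph becomes a node called a *hub*. We find a scale $\Lambda>0$ with two properties:

- seeding any feasible $X$ earns $\Omega(\Lambda)\,e(X)$;
- from any seeding $\mathbf S$, we can compute a feasible $X$ with $f_t(\mathbf S)=O(\Lambda)(e(X)+1)$.

Returning the better of $X$ and a single hyperedge then preserves the ratio up to a constant. Since $n=N^{O(1)}$, Lemma 1 applies. We assume that $N$ is large. Rounding the rates to polynomially many bits does not affect the estimates.

*Proof of Theorem 1.* Relabel the campaigns so that $1,\dots,w$ form an antichain, and take $r=w$. For each hyperedge $g=(g_1,\dots,g_w)$, create a node $v_g$. It earns reward $1$ when campaigns $1,\dots,w$ all reach it.

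Join $v_g$ to each hub $g_i$. Give this edge rate $N$ for every campaign $j\succeq i$, and rate $0$ for the others. These rates respect the order.

For $i\le w$, the edges available to campaign $i$ form disjoint stars centered in $V_i$. Replace each of its seeds by the center of its star, discarding seeds that lie in no star. This gives $X$ with $f_t(\mathbf S)\le e(X)$. Conversely, seeding $X$ earns at least $(1-e^{-N})^we(X)$ at every $t\ge1$. So $\Lambda=1$ works. ∎

*Proof of Theorem 2.* Take $r=c$ and $\pi_j=N^{-1-j}$. For each hyperedge $g$, create a block $B_g$ of $M$ nodes. Each of them earns reward $1$ when all campaigns reach it.

Join hub $g_j$ to every node of $B_g$. At $t=1$, these edges have probability $\pi_j/(\theta M)$ in setting a), and $\pi_j$ in settings b) and c), for the campaigns $i\le j$. They have probability $0$ for $i>j$. Hence $J^1\ge\dots\ge J^c$. The remaining choices are:

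a) $M=N^{10c^2}$ and $\theta=N^{-c-3}$. Each block is a complete graph with edge probability $(1+\theta)/M$ for all campaigns.

b) $M=N^{10c^2}$ and $\theta=1$. Edges point from hubs to blocks, and blocks have no internal edges.

c) $M=1$ and $\theta=1$. Block nodes cannot be seeded.

In b) and c), changing $t$ within $[1,T]$ changes each edge probability by at most a constant factor.

*Inside a block of setting a).* The largest cluster has $(2+o(1))\theta M$ nodes with probability $1-o(1)$, since $\theta\to0$ and $\theta^3M\to\infty$ [19].

Also, two distinct nodes $u,v$ are joined with probability $O(\theta^2)$. To see this, grow the cluster of $u$ until it has $\theta^{-2}$ nodes or is exhausted. Then do the same for $v$ among the remaining nodes. By comparison with a branching process, each growth reaches its target with conditional probability $O(\theta)$. If either fails, a connection requires $v$ to lie in the first set, or an open edge between the two sets. This has probability $O(\theta^{-4}/M)=O(\theta^2)$.

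*Reach probabilities.* In all three settings, union bounds now give two estimates. Hub $g_j$ is joined to a given node of $B_g$ through that block with probability $O(\theta\pi_j)$. Two hubs are joined through a given block with probability $O(\pi_1^2)$. Consequently, an unseeded hub is reached with probability $O(N\pi_1^2+k\theta\pi_1)=O(1/N)$.

Let $v\in B_g\setminus S_i$. A path from $S_i$ to $v$ that stays within $B_g$ is possible only in a), where it exists with probability $O(k\theta^2)=O(\theta\pi_c/N)$. Any other path has a last hub $g_j$ with $j\ge i$. The hubs with $j>i$ contribute $O(\theta\pi_i/N)$. For $j=i$, split the path at the hub and apply the BK inequality. Altogether,
$$\Pr[\text{campaign }i\text{ reaches }v]=O(\theta\pi_i)\big(\mathbb 1[g_i\in S_i]+1/N\big). \tag{5}$$

Conversely, if $g_i\in S_i$, this probability is $\Omega(\theta\pi_i)$. This is immediate in b) and c). In a), by symmetry, $v$ lies in a block cluster of size at least $\theta M$ with probability at least $\theta/2$. The hub attaches to that cluster with probability at least $\pi_i/2$.

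*The scale.* Put $\Lambda=M\prod_i(\theta\pi_i)$. By the last paragraph, seeding $X$ earns $\Omega(\Lambda)e(X)$.

Given $\mathbf S$, let $X_i=S_i\cap V_i$. Multiply (5) over $i$ and sum over the at most $N$ blocks. The unseeded block nodes earn $O(\Lambda)(e(X)+1)$ in total. In a) and b), the seeded block nodes earn at most $ck=O(\Lambda)$, because $\Lambda\ge N$. In c) there are none. ∎

*The case of CoAM.* Let $c=2$. In any of these constructions, replace the reward at $v$ by a pendant edge $vv'$ with activity $1$ and rate $1$ for both campaigns. In setting c), forbid seeding $v'$ as well.

If both campaigns reach $v$, the edge is co-active with probability at least $1/2$. Conversely, if the edge is co-active, then both campaigns reach $v$ once every seed at a pendant node is moved to its neighbor. So both properties of the reduction persist. ∎
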